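# Deep Non-Smooth Weakly-Convex Coupled Compositional Optimization: Width-Free Complexity exp(Θ̃(√K)) for K Non-Expansive Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zhu and Yang solve two-level and tri-level non-smooth weakly-convex coupled compositional problems with complexity bounds that grow at least like the product of the numbers of blocks. At depth $K$, this product is exponential even with two blocks per level. We determine how far it can be reduced when the layers are non-decreasing, weakly convex and 1-Lipschitz, and the bound may not depend on their widths. If the other problem constants and $1/\epsilon$ are polynomial in $K$, and $\epsilon\le 1/50$, the oracle complexity of finding an $\epsilon$-stationary point of the Moreau envelope is $\exp(\tilde\Theta(\sqrt K))$. The upper bound holds for arbitrary numbers of blocks. It rests on a new estimator for nested expectations with general 1-Lipschitz layers. The lower bound holds for all randomized algorithms, on instances with at most two blocks per node and very wide layers. For scalar non-decreasing 1-Lipschitz layers the cost is quasi-polynomial. This also gives a quasi-polynomial scheme for the value of a general optimal stopping problem with bounded rewards and a simulator.

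## 1 Introduction

We study compositional objectives indexed by a tree of depth $K\ge2$ with root $o$. Each node $x$ of depth $t<K$ has a distribution $\mathcal D_x$ on its children and a map $f_x:\mathbb R^{d_{t+1}}\to\mathbb R^{d_t}$, where $d_0=1$. Each leaf has a map $h_x:\mathbb R^d\to\mathbb R^{d_K}$. The problem is

$$
\min_{w\in\mathbb R^d}F(w):=V_o(w),\qquad V_x(w)=f_x(U_x(w)),\qquad U_x(w)=\mathbb E_{x'\sim\mathcal D_x}[V_{x'}(w)],\tag{1}
$$

with $V_x=h_x$ at the leaves. We call $d_1,\dots,d_K$ the **widths**. The leaves represent data samples and the intermediate nodes represent blocks.

Take $f_o$ to be the identity and the block distributions to be uniform. Then $K=2$ is finite-sum coupled compositional optimization (FCCO), and $K=3$ contains its tri-level version (TCCO). Hu, Zhu and Yang [1] analyzed both in the non-smooth weakly-convex (NSWC) setting and obtained the rate $\epsilon^{-6}$ for each.

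Their methods keep an estimate for every innermost block. The bounds therefore carry a factor $n$ at two levels and at least $n_1n_2$ at three. At depth $K$, such a table has $n_1\cdots n_{K-1}$ entries. Nested sampling needs no table, but it branches at every level and is also exponential in $K$.

This leads to the question: *"If no layer amplifies errors, must every additional level multiply the cost?"*

**Contributions.** We answer this for 1-Lipschitz layers under Assumptions 4.1 and 4.2. Below, $\ell=\log(2KB\rho/\epsilon)$, where $B$ bounds the initial values and $\rho$ is a weak convexity constant.

- We find an $\epsilon$-stationary point with $K^{O(\sqrt{K\ell}+\ell)}$ oracle calls, for any widths and numbers of blocks (Theorem 4.6). The underlying estimator needs no monotonicity, convexity or smoothness (Theorem 4.5).
- For $e^{-K}\le\epsilon\le1/50$ and unrestricted widths, every randomized algorithm needs $2^{\Omega(\sqrt{K\log(1/\epsilon)})}$ calls (Theorem 5.1). The proof combines secret sharing with an order-preserving extension lemma for Gaussian embeddings.
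- When all widths equal one, $K^{O(\ell\log^2K)}$ calls suffice.

These gains concern depth and block counts. We do not improve the exponent of $\epsilon$ at $K=2$ or $3$.

**Table 1.** Complexity of finding an $\epsilon$-stationary point with non-decreasing weakly convex layers. The first two rows use unit batch sizes. The last three assume 1-Lipschitz layers.

| Result | Depth | Widths | Complexity |
|---|---|---|---|
| SONX [1] | 2 | enter the constants | $O(n\epsilon^{-6})$ |
| SONT [1] | 3 | enter the constants | $O(\max\{n_1n_2,\,n_1^{3/2}n_2^{1/2}\}\epsilon^{-6})$ |
| Theorem 4.6 | $K$ | arbitrary | $K^{O(\sqrt{K\ell}+\ell)}$ |
| Theorem 5.1 | $K$ | very large | $2^{\Omega(\sqrt{K\min\{K,\log(1/\epsilon)\}})}$ |
| Theorem 4.6 | $K$ | one | $K^{O(\ell\log^2K)}$ |

## 2 Related work

**FCCO and weakly convex optimization.** Block-wise tracking for smooth FCCO was developed in [2, 3] and carried over to the NSWC setting in [1]. Chen et al. [4] reach the rate $\epsilon^{-5}$ at two levels, under further conditions or modified stationarity criteria, and their bounds remain linear in $n$. Lower bounds are known for convex FCCO [5] and for ordinary weakly convex optimization [6]. Our outer iteration follows the Moreau envelope analysis of [7], as adapted to estimated inner values in [1]. In uncoupled multi-level problems [8] there is one function per level, so the tree does not arise.

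**Nested expectations.** Nested Monte Carlo is analyzed in [9]. Multilevel methods give accuracy exponents that do not grow with depth [10, 11], and [11] also treats optimization. To our knowledge, no earlier bound for general 1-Lipschitz layers is subexponential in depth. Multilevel Picard methods have polynomial cost for recursions of time-discretization type, in which each nonlinear term is small [12]. For optimal stopping, Goldberg and Chen [13] give a scheme that is polynomial in the horizon at fixed accuracy and at least exponential in the inverse accuracy.

**Techniques we use.** Pathwise recursions corrected by martingales come from duality for stopping and control [14, 15]. Alternating a pathwise solve with a non-anticipativity step is the idea of progressive hedging [16]. Our general iteration is a Peaceman–Rachford splitting [17]; square-root rates for such splittings are studied in [18]. We evaluate the iterates recursively with the telescoping estimators of [12, 19]. Recursive evaluation of iterates on scenario trees also appears in [13, 20]. The lower bound uses composed secret sharing [21], the duality approach to Lipschitz extension [22], and Gaussian interpolation [23].

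## 3 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. Vector inequalities and positive parts are taken coordinatewise. A map $f$ is *non-decreasing* if $u\le v$ implies $f(u)\le f(v)$. As in [1], Jacobians are transposed, so they have one column per output.

A function $F$ is $\rho_F$-*weakly convex* if $F+\frac{\rho_F}2\|\cdot\|^2$ is convex. For $\bar\rho>\rho_F$, its Moreau envelope is

$$F_{1/\bar\rho}(w)=\min_v\Big\{F(v)+\tfrac{\bar\rho}2\|v-w\|^2\Big\}.$$

The minimizer $\hat w$ is unique, and $\nabla F_{1/\bar\rho}(w)=\bar\rho(w-\hat w)$ [7]. A random point $w$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla F_{1/\bar\rho}(w)\|^2\le\epsilon^2$.

One **oracle call** draws a child of a given node, or evaluates one $f_x$ or $h_x$, together with its subgradient matrix, at one point. A *random path* $\omega=(x_0,\dots,x_K)$ starts at $x_0=o$ and follows $x_{t+1}\sim\mathcal D_{x_t}$. All maps are assumed measurable.

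## 4 Algorithms and Convergence

### 4.1 Non-smooth weakly-convex problems of depth K

Fix $B,\rho\ge1$.

**Assumption 4.1.** All $f_x$ and $h_x$ are 1-Lipschitz, and $\|f_x(0)\|\le B$. Every node $x$ of depth $K-1$ satisfies $\mathbb E_{x'\sim\mathcal D_x}\|h_{x'}(0)\|^2\le B^2$.

**Assumption 4.2.** All $f_x$ are non-decreasing, and $F(0)-\inf F\le B$. The oracle matrices $\partial f_x$ and $\partial h_x$ have norm at most one, and $\partial f_x$ has non-negative entries. For all $w,w'$ and all $y\ge0$ with $\|y\|\le1$, writing $e=U_x(w')-U_x(w)$:

- For every internal node $x$ and every $u$,
$$\langle y,f_x(u+e)-f_x(u)\rangle\ge\langle\partial f_x(u)y,e\rangle-\tfrac\rho2\|e\|^2.\tag{2}$$
- For every node $x$ of depth $K-1$,
$$\langle y,e\rangle\ge\langle\mathbb E_{x'\sim\mathcal D_x}[\partial h_{x'}(w)]y,\,w'-w\rangle-\tfrac\rho2\|w'-w\|^2.\tag{3}$$

Coordinatewise $\rho_0$-weak convexity, as assumed in [1], gives (2) and (3) with $\rho=\rho_0\max_t\sqrt{d_t}$. We need (2) only along directions in which the inner function moves. Any limit of Jacobians of $f_x$ has the required norm and signs.

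Lipschitz constants $C_t\ge1$ can be reduced to one by rescaling each level. This adds $O(\log\prod_tC_t)$ to $\ell$, so our bounds are informative when that product is well below $e^K$.

**Proposition 4.3.** Under Assumptions 4.1 and 4.2, $F$ is $\rho_F$-weakly convex with $\rho_F=(K+1)\rho$.

We set $\bar\rho=2\rho_F$ throughout.

### 4.2 Estimating the inner values

Fix $w$. We describe an estimator of $U_o(w)$. It applies to any $U_x(w)$ after padding the subtree of $x$ to depth $K$ with identity maps.

Given a path $\omega$ and corrections $G=(G_1,\dots,G_K)$, a **sweep** computes, for $t=K,\dots,1$,

$$
Y_t=\begin{cases}h_{x_K}(w),&t=K,\\ f_{x_t}(X_{t+1}),&t<K,\end{cases}\qquad X_t=\frac{Y_t-G_t}{1+\gamma}.\tag{4}
$$

Write $X(G)$ for the result, and set $\mathcal C(G)=G+\eta X(G)$. Define

$$X_t^*=U_{x_{t-1}}(w),\qquad Z_t^*=V_{x_t}(w)-X_t^*,\qquad G^*=Z^*-\gamma X^*.$$

Backward induction gives $X(G^*)=X^*$. With the right corrections, a single path therefore returns $U_o(w)$ exactly.

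To find them, we use the projection onto martingale differences and an associated linear map:

$$(PG)_t=\mathbb E[G_t\mid x_t]-\mathbb E[G_t\mid x_{t-1}],\qquad \mathcal L=(1+\nu)P-\nu I.$$

The ideal iteration is $G\leftarrow\mathcal L\mathcal C(G)$. For a target error $\delta\in(0,1]$, let $H=KB+\|w\|$ and $\ell_\delta=\log(4K^{3/2}H/\delta)$. We use two parameter settings.

- **General:** $\gamma=\min\{1/2,\sqrt{\ell_\delta/K}\}$, $\eta=2\gamma$, $\nu=1$, $\mu=\gamma/2$.
- **Scalar:** $\gamma=0$, $\eta=1/(2\Lambda^2)$, $\nu=0$, $\mu=\eta/4$, where $\Lambda=1+8\lceil\log_2K\rceil$. This setting is used only when all widths are one and all $f_x$ are non-decreasing.

In both, let $M=\lceil2^{12}K^4/\mu^2\rceil$ and $M_i=4^iM$.

> **Algorithm 1: Recursive estimation of $U_o(w)$**
>
> Every call uses fresh randomness. Set $\mathsf G_0=0$, $\mathsf C_{-1}=0$, and $\mathsf C_n(\omega)=\mathcal C(\mathsf G_n(\omega))$. The procedure $\mathsf G_{n+1}(\omega)$ is:
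>
> 1. For each $t\in\{1,\dots,K\}$ and $s\in\{t-1,t\}$, draw independent paths $\omega^{j,i}$ continuing $(x_0,\dots,x_s)$, and compute
> $$\hat E_{t,s}=\sum_{j=0}^n\frac1{M_{n-j}}\sum_{i=1}^{M_{n-j}}\big(\mathsf C_j(\omega^{j,i})-\mathsf C_{j-1}(\omega^{j,i})\big)_t.$$
> 2. Call $\mathsf C_n(\omega)$ once, and return $\big((1+\nu)(\hat E_{t,t}-\hat E_{t,t-1})-\nu\,\mathsf C_n(\omega)_t\big)_{t=1}^K$.
>
> **Output:** $X_1(\mathsf G_n(\omega))$ for a random path $\omega$ and $n=\lceil4\ell_\delta/\mu\rceil$.

> **Algorithm 2: Subgradient method for (1)**
>
> Set $w_0=0$. For $k=0,\dots,T-1$:
>
> 1. Draw a path. For each $t<K$, compute an estimate $u_t$ of $U_{x_t}(w_k)$ by a fresh run of Algorithm 1.
> 2. Set $y_0=1$, $y_{t+1}=\partial f_{x_t}(u_t)y_t$, and $g_k=\partial h_{x_K}(w_k)y_K$.
> 3. Set $w_{k+1}=w_k-\alpha g_k$.
>
> **Output:** a uniformly random element of $w_0,\dots,w_{T-1}$.

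### 4.3 Convergence Analysis

Let $\mathcal H$ be the Hilbert space of sequences $G$ depending on a random path and on independent random seeds, with norm

$$\|G\|_{\mathcal H}^2=\sum_{t=1}^K(1-\gamma^2)^{-(t-1)}\,\mathbb E\|G_t\|^2.$$

The map $P$ is an orthogonal projection on $\mathcal H$, so $\|\mathcal L\|\le1$.

**Lemma 4.4.** Under Assumption 4.1, in either setting, $X(\cdot)$ and $\mathcal C$ are $K$-Lipschitz on $\mathcal H$. For every $G$ in the range of $\mathcal L$,
$$\|\mathcal L\mathcal C(G)-G^*\|_{\mathcal H}\le(1-\mu)\|G-G^*\|_{\mathcal H}.$$

The square root comes from a trade-off in this lemma. The weights give a contraction rate of order $\gamma$, but they inflate the initial error by up to $e^{\gamma^2K}$. About $(\ell_\delta+\gamma^2K)/\gamma$ iterations are needed, and each multiplies the sampling cost by $K^{O(1)}$.

**Theorem 4.5.** Under Assumption 4.1, Algorithm 1 returns $u$ with $\mathbb E\|u-U_o(w)\|^2\le\delta^2$. It makes $K^{O(\sqrt{K\ell_\delta}+\ell_\delta)}$ oracle calls in the general setting and $K^{O(\ell_\delta\log^2K)}$ in the scalar setting.

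**Theorem 4.6.** Suppose Assumptions 4.1 and 4.2 hold, and let $\epsilon\in(0,1]$ and $\ell=\log(2KB\rho/\epsilon)$. With
$$\alpha=\frac{\epsilon^2}{6\bar\rho},\qquad\delta=\frac{\epsilon^2}{24K\bar\rho},\qquad T=\Big\lceil\frac{72\bar\rho B}{\epsilon^4}\Big\rceil,$$
Algorithm 2 returns an $\epsilon$-stationary point using $K^{O(\sqrt{K\ell}+\ell)}$ oracle calls. If all widths are one, $K^{O(\ell\log^2K)}$ calls suffice.

**Remark.** The implied constants are absolute. The theorems are proved in Appendix A and the lemma in Appendix C.

## 5 Lower Bound

We give the algorithm every $f_x$ for free. It may inspect any leaf it chooses, and it then learns the whole function $h_x$.

**Theorem 5.1.** Let $K\ge2$, $0<\epsilon\le1/50$, and $\ell_0=\min\{K,\log\frac1{16\epsilon}\}$. There is a finite family of instances of (1), with a common tree and common outer maps of finite widths, such that:

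- $d=1$, every node has at most two children, every $h_x$ is affine, and $F$ is convex;
- Assumptions 4.1 and 4.2 hold with $B=\rho=1$;
- every coordinate of every $f_x$ is 1-weakly convex on its whole domain.

For every randomized algorithm that inspects fewer than $2^{\sqrt{K\ell_0}/4-1}$ leaves, there is an instance on which its output satisfies $|\nabla F_{1/\bar\rho}(w)|\ge2\epsilon$ with probability at least $1/2$. The same statement holds for the error in estimating $U_o(0)$.

The construction hides one bit at the top of a binary tree. The tree has $r$ phases of $2N$ levels each, and every phase doubles the number of leaves needed to learn anything about the bit. The layers must still recover the bit without expanding distances. Spreading each doubling over $2N$ levels limits the loss of signal to a factor $1+1/N$ per phase. The constraints $Nr\lesssim K$ and $r/N\lesssim\log(1/\epsilon)$ then allow $r$ of order $\sqrt{K\ell_0}$.

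These recovery maps are not monotone. The next lemma makes them so. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^p$, and let $\mathsf L$ be the space of square-integrable functions of $\zeta$, ordered pointwise. For $v\in\mathbb R^p$, write $\hat v=\langle v,\zeta\rangle\in\mathsf L$.

**Lemma 5.2.** Suppose $v_1,\dots,v_n,v_1',\dots,v_n'\in\mathbb R^p$ satisfy $\|v_i'-v_j'\|\le\|v_i-v_j\|$ for all $i,j$. Then there is a non-decreasing 1-Lipschitz map $\phi:\mathsf L\to\mathsf L$ with $\phi(\hat v_i)=\hat v_i'$ for every $i$.

**Corollary 5.3.** Let $Q(K,\epsilon)$ be the worst-case oracle complexity under Assumptions 4.1 and 4.2 with $B=\rho=1$, over all widths and trees. For large $K$ and $e^{-K}\le\epsilon\le1/50$,
$$\Omega\Big(\sqrt{K\log(1/\epsilon)}\Big)\le\log Q(K,\epsilon)\le O\Big(\sqrt{K\log(K/\epsilon)}\,\log K\Big).$$

This follows directly from Theorems 4.6 and 5.1. For $\epsilon\le1/K$, the two sides differ by a factor $O(\log K)$.

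**Remark.** The widths in Theorem 5.1 are far larger than the query bound. The theorem limits width-free guarantees such as Theorem 4.6. It does not exclude bounds with polynomial width dependence, which those of [1] have. By Theorem 4.6, it cannot hold at width one when $1/\epsilon$ is polynomial in $K$.

## 6 Applications

Consider optimal stopping over $K$ periods. A node is a history of an arbitrary process, which need not be Markov, and stopping at $x$ pays a known reward $r_x\in[0,1]$. We have a simulator for the next state given any history. The optimal value is $V_o$ for $f_x(u)=\max\{r_x,u\}$ and $h_x=r_x$. These layers are scalar, non-decreasing and 1-Lipschitz, so Theorem 4.5 gives the following.

**Corollary 6.1.** The optimal value can be estimated with root mean squared error $\delta\le1$ using $\exp\big(O(\log^3K\cdot\log(K/\delta))\big)$ simulator calls and reward evaluations.

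For $\delta=K^{-\Theta(1)}$ this is quasi-polynomial, while the bound of [13] is exponential in a power of $K$. For constant $\delta$, the bound of [13] is better.

## 7 Conclusions

For non-decreasing, weakly convex, 1-Lipschitz layers and polynomial accuracy, the product of the block counts can be replaced by $\exp(\tilde O(\sqrt K))$. No width-free guarantee can improve this beyond logarithmic factors in the exponent. We leave open the remaining logarithmic gap, the complexity at moderate widths, and whether scalar layers admit a polynomial bound.

## References

[1] Q. Hu, D. Zhu, T. Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. NeurIPS 2023. arXiv:2310.03234.

[2] B. Wang, T. Yang. Finite-sum coupled compositional stochastic optimization: theory and applications. ICML 2022.

[3] W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. NeurIPS 2022.

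[4] X. Chen, B. Wang, M. Yang, Q. Lin, T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. arXiv:2506.02504.

[5] B. Wang, T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. arXiv:2312.02277.

[6] J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.

[7] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[8] W. Jiang, B. Wang, Y. Wang, L. Zhang, T. Yang. Optimal algorithms for stochastic multi-level compositional optimization. arXiv:2202.07530.

[9] T. Rainforth, R. Cornish, H. Yang, A. Warrington, F. Wood. On nesting Monte Carlo estimators. ICML 2018.

[10] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML 2023.

[11] B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.

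[12] C. Beck, A. Jentzen, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. Preprint, 2020.

[13] D. Goldberg, Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[14] L. C. G. Rogers. Monte Carlo valuation of American options. Math. Finance, 2002.

[15] C. Bender, C. Gärtner, N. Schweizer. Pathwise dynamic programming. Math. Oper. Res., 2018.

[16] R. T. Rockafellar, R. Wets. Scenarios and policy aggregation in optimization under uncertainty. Math. Oper. Res., 1991.

[17] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.

[18] P. Giselsson. Tight global linear convergence rate bounds for Douglas–Rachford splitting. J. Fixed Point Theory Appl., 2017.

[19] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

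[20] J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.

[21] J. Benaloh, J. Leichter. Generalized secret sharing and monotone functions. CRYPTO 1988.

[22] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal., 1992.

[23] J.-P. Kahane. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. Israel J. Math., 1986.

[24] K. Fan, I. Glicksberg, A. J. Hoffman. Systems of inequalities involving convex functions. Proc. Amer. Math. Soc., 1957.

## A Proofs of Theorem 4.5 and Theorem 4.6

### A.1 Proof of Theorem 4.5

Norms of sequences are taken in $\mathcal H$. By Assumption 4.1 and backward induction, $V_{x_t}(w)$ has $L^2$ norm at most $(K-t+1)B+\|w\|\le H$ for $t\ge1$. Hence $X_t^*$ and $Z_t^*$ also have $L^2$ norm at most $H$. Since $(1-\gamma^2)^{-1}\le e^{2\gamma^2}$, both $G^*$ and $C^*:=\mathcal C(G^*)$ have norm at most
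$$A:=2H\sqrt K\,e^{\gamma^2K}.$$

**Error.** Given $\omega$, the estimator $\hat E_{t,s}$ has mean $\mathbb E[(\mathsf C_n)_t\mid x_s]$, by telescoping. Thus
$$\mathsf G_{n+1}=\bar G_{n+1}+\Xi_{n+1},\qquad \bar G_{n+1}=\mathcal L\mathcal C(\mathsf G_n),$$
where, given $\omega$, the noise $\Xi_{n+1}$ is a sum of independent centered terms. Each $\omega^{j,i}$ has the same unconditional law as $\omega$. There are two values of $s$, and $(1+\nu)^2\le4$, so
$$\|\Xi_{n+1}\|^2\le8\sum_{j=0}^n\frac{\|\mathsf C_j-\mathsf C_{j-1}\|^2}{M_{n-j}}.\tag{5}$$

Set $\bar G_0=\Xi_0=0$ and $a_n=A(1-\mu/2)^n$. We prove by induction that
$$\|\bar G_n-G^*\|\le a_n,\qquad\|\Xi_n\|\le\frac{\mu a_n}{2K}.\tag{6}$$
This holds for $n=0$. Suppose it holds up to $n$. Since $\bar G_n$ lies in the range of $\mathcal L$, Lemma 4.4 gives
$$\|\bar G_{n+1}-G^*\|\le(1-\mu)a_n+K\|\Xi_n\|\le a_{n+1}.$$

The same lemma gives $\|\mathsf C_j-C^*\|\le2Ka_j$ for $0\le j\le n$. This also holds for $j=-1$, because $\|C^*\|\le A$. Therefore $\|\mathsf C_j-\mathsf C_{j-1}\|\le4Ka_{j-1}$. As $\mu\le1/2$, we have $a_{j-1}^2\le2^{n-j+2}a_{n+1}^2$. Substituting in (5),
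$$\|\Xi_{n+1}\|^2\le\frac{128K^2a_{n+1}^2}{M}\sum_{i\ge0}2^{i+2}4^{-i}=\frac{2^{10}K^2a_{n+1}^2}{M}\le\Big(\frac{\mu a_{n+1}}{2K}\Big)^2.$$
This proves (6).

The first term of a sequence has weight one, and $X_1^*=U_o(w)$. The root mean squared error of the output is therefore at most
$$K\|\mathsf G_n-G^*\|\le2Ka_n\le4K^{3/2}H\,e^{\gamma^2K-\mu n/2}\le\delta,$$
where we used $\gamma^2K\le\ell_\delta$ and $\mu n/2\ge2\ell_\delta$.

**Cost.** Let $c_n$ be the cost of drawing a path and evaluating $\mathsf C_n$ on it. The sequence $c_n$ is non-decreasing, $c_0\le2K$, and
$$c_{n+1}\le2K+c_n+4KM\sum_{j=0}^n4^{n-j}c_j.$$
Induction gives $c_n\le2K(10KM)^n$. In both settings $1/\mu=O(K)$, so $10KM=K^{O(1)}$. Finally, $n=O(\sqrt{K\ell_\delta}+\ell_\delta)$ in the general setting and $n=O(\ell_\delta\log^2K)$ in the scalar setting. ∎

### A.2 Proofs of Proposition 4.3 and Theorem 4.6

**Lemma A.1.** Let $g$ be computed at $w$ as in Algorithm 2, from estimates whose conditional root mean squared errors are at most $\delta$. Then $\|g\|\le1$, and for every $w'$,
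$$F(w')\ge F(w)+\langle\mathbb Eg,w'-w\rangle-\tfrac{\rho_F}2\|w'-w\|^2-2K\delta.$$

*Proof.* By Assumption 4.2, $y_t\ge0$, $\|y_t\|\le1$ and $\|g\|\le1$. Let $e_t=U_{x_t}(w')-U_{x_t}(w)$, so that $\|e_t\|\le\|w'-w\|$. Lipschitz continuity and (2) give
$$
\begin{aligned}
\langle y_t,V_{x_t}(w')-V_{x_t}(w)\rangle
&\ge\langle y_t,f_{x_t}(u_t+e_t)-f_{x_t}(u_t)\rangle-2\|u_t-U_{x_t}(w)\|\\
&\ge\langle y_{t+1},e_t\rangle-\tfrac\rho2\|w'-w\|^2-2\|u_t-U_{x_t}(w)\|.
\end{aligned}
$$
Given $x_t$, the child $x_{t+1}$ is independent of $y_{t+1}$. Hence
$$\mathbb E\langle y_{t+1},e_t\rangle=\mathbb E\langle y_{t+1},V_{x_{t+1}}(w')-V_{x_{t+1}}(w)\rangle.$$
Take expectations, chain these relations for $t=0,\dots,K-1$, and apply (3) to the last term $\langle y_K,e_{K-1}\rangle$. ∎

*Proof of Proposition 4.3.* Apply Lemma A.1 with exact inner values. It shows that $F+\frac{\rho_F}2\|\cdot\|^2$ has a supporting affine function at every point, so it is convex. ∎

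*Proof of Theorem 4.6.* Let $\hat w_k$ be the proximal point of $w_k$, and let $\mathbb E_k$ denote expectation given $w_k$. Using $\hat w_k$ as a candidate in the envelope at $w_{k+1}$,
$$\mathbb E_kF_{1/\bar\rho}(w_{k+1})\le F_{1/\bar\rho}(w_k)+\bar\rho\alpha\langle\mathbb E_kg_k,\hat w_k-w_k\rangle+\tfrac12\bar\rho\alpha^2.$$
Since $F(\hat w_k)-F(w_k)\le-\frac{\bar\rho}2\|\hat w_k-w_k\|^2$, Lemma A.1 bounds the inner product by $-\frac{\bar\rho}4\|\hat w_k-w_k\|^2+2K\delta$. Summing over $k$,
$$\frac1T\sum_{k<T}\mathbb E\|\nabla F_{1/\bar\rho}(w_k)\|^2\le\frac{4B}{\alpha T}+8K\bar\rho\delta+2\bar\rho\alpha\le\epsilon^2.$$

For $k<T$ we have $\|w_k\|\le\alpha k\le12B/\epsilon^2$. Every run of Algorithm 1 therefore has $\ell_\delta=O(\ell)$. There are $KT=e^{O(\ell)}$ runs, and Theorem 4.5 gives the stated costs. ∎

## B Proof of Theorem 5.1

Set
$$N=\big\lceil\sqrt{K/\ell_0}\big\rceil,\qquad m=2N,\qquad r=\lfloor(K-1)/m\rfloor,\qquad a=4\epsilon.$$
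Since $1\le\ell_0\le K$, we have $N\le2\sqrt{K/\ell_0}$ and $r/N\le\ell_0$. It follows that
$$r\ge\frac Km-1\ge\frac{\sqrt{K\ell_0}}4-1,\qquad ae^{r/N}\le\frac14.\tag{7}$$
We first build a complete binary tree of depth $rm\le K-1$, with uniform child distributions. Its root is called the *top node*.

### B.1 Hiding a bit

Let $\mathbb G_0=\mathbb Z_2$ and $\mathbb G_{j+1}=\mathbb G_j^m$. A node of depth $jm+i$, where $0\le i<m$, has a **state** $(c,s)\in\mathbb G_j^i\times\mathbb G_j$. We call $c$ its context and $s$ its secret. The top node has an empty context and a uniform secret $s$, and we put $\sigma=(-1)^s$.

Each internal node independently draws a uniform $z_0\in\mathbb G_j$ and sets $z_1=s-z_0$. Its child $b\in\{0,1\}$ receives the state
$$\big((c,z_b),\,s\big)\quad\text{if }i<m-1,\qquad\qquad\big(\varnothing,\,(c,z_b)\big)\quad\text{if }i=m-1.$$
At the end of a phase of $m$ levels, the context thus becomes the new secret.

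**Claim.** The joint law of the states of any fixed set of fewer than $2^r$ leaves does not depend on $\sigma$.

We prove the corresponding statement for any node that starts a phase, by induction on the number $k$ of phases below it. For $k=0$ the set is empty.

For $k\ge1$, fix fewer than $2^k$ leaves below the node, and consider its descendants $m$ levels down. At most one of them has $2^{k-1}$ or more of these leaves in its subtree. Given all their secrets, the subtrees are independent. By induction, the conditional law of the chosen leaves depends only on the secret of that one descendant, if it exists. This secret consists of one share from each of $m$ independent splittings, so it is uniform whatever the original secret is. The claim follows.

For a deterministic adaptive algorithm, the probability of a transcript is the probability that a fixed set of leaves takes specified values. Conditioning on the internal randomness, we conclude that **the output of any algorithm that sees fewer than $2^r$ leaf states is independent of $\sigma$.**

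### B.2 Recovering the bit without expansion

Let $(\theta_0,\dots,\theta_{m-1})=(1,2,\dots,N,N,\dots,2,1)$, and define
$$S_i=\sum_{k=i}^{m-1}(2\theta_k-1),\qquad R_i=2N^2+1+2i,\qquad\kappa_j=\frac aN\Big(1+\frac1N\Big)^j.$$
Then $S_0=2N^2$ and $S_m=0$. The values $\theta_k$ with $k\ge i$ include $1,\dots,\theta_i$, and those with $k<i$ include $1,\dots,\theta_i-1$. Hence, for $i<m$,
$$S_i\ge\theta_i^2,\qquad R_i-S_i=1+\sum_{k<i}(2\theta_k+1)\ge\theta_i^2.$$

For two states at depth $jm+i$, define $\mathsf d\ge0$ by
$$
\mathsf d^2=\begin{cases}2\kappa_j^2R_i,&\text{if the contexts differ},\\ 2\kappa_j^2S_i,&\text{if only the secrets differ},\\ 0,&\text{otherwise}.\end{cases}
$$

Consider an internal node of this depth with data $(c,z_0,z_1)$. We prescribe the **output** of its child $b$ to be
$$
W_b=\kappa_j\Big[\sqrt{R_i-S_i-\theta_i^2}\;e_c+\sqrt{S_i-\theta_i^2}\;e_{c,z_0,z_1}+(\theta_i+1)\,e^b_{c,z_b}+(\theta_i-1)\,e^{1-b}_{c,z_{1-b}}\Big],
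$$
where differently labeled vectors $e$ are orthonormal. The node's **input** is $\bar W=(W_0+W_1)/2$, in which the last two coefficients inside the bracket both become $\theta_i$. Thus $\|\bar W\|^2=\kappa_j^2R_i$ and $\|W_b\|^2=\kappa_j^2R_{i+1}$. We compare two choices of the data, marking the second with primes.

*Inputs are at least $\mathsf d$ apart.* If $c\ne c'$, the inputs are orthogonal and their squared distance is $2\kappa_j^2R_i$. If $c=c'$ and the secrets differ, then at least one share differs, so
$$\|\bar W-\bar W'\|^2\ge2\kappa_j^2\big[(S_i-\theta_i^2)+\theta_i^2\big]=2\kappa_j^2S_i.$$

*Outputs are at most $\mathsf d$ apart*, where $\mathsf d$ now refers to the child's states. All coefficients are non-negative, so $\|W_b-W_b'\|^2\le2\kappa_j^2R_{i+1}$ always. If $(c,z_b)=(c',z_b')$, then
$$\|W_b-W_b'\|^2\le2\kappa_j^2\big[S_i-\theta_i^2+(\theta_i-1)^2\big]=2\kappa_j^2S_{i+1},$$
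and the distance is zero if the secrets also agree. This settles the case $i<m-1$. The case $i=m-1$ follows from $S_m=0$ and
$$\kappa_j^2R_m=\kappa_j^2(2N^2+4N+1)\le\kappa_{j+1}^2S_0.\tag{8}$$

Place all these vectors in one space $\mathbb R^p$ with first basis vector $\mathbf e_1$. Prescribe the output $\sigma a\mathbf e_1$ for the top node. Its two possible values are at distance $2a=\mathsf d$. (If $r=0$, the top node is itself a leaf with this output.)

The output of every node is now a function of its state. At every internal node, the assignment from inputs to outputs is a well-defined 1-Lipschitz map on a finite set. This map does not depend on the random draws. By (7) and (8), all inputs and outputs have norm at most $\sqrt2\,ae^{r/N}\le\sqrt2/4$.

### B.3 Non-decreasing weakly convex layers

The map $v\mapsto\hat v$ is a linear isometry, so it preserves the averages above. Lemma 5.2 gives non-decreasing 1-Lipschitz maps $\phi_x$ on $\mathsf L$ that realize the embedded assignments. We now pass to finite widths. Let $\tau=a/(10K)$.

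Choose a finite partition of $\mathbb R^p$ into cells $E$ of positive Gaussian measure, such that $\{\zeta_1>0\}$ is a union of cells. Define
$$(\Pi u)_E=\frac{\mathbb E[u\,\mathbf 1_E]}{\sqrt{\mathbb P(E)}}.$$
Both $\Pi$ and its adjoint $\Pi^*$ are non-decreasing and have norm one. The map $\Pi^*\Pi$ is conditional expectation on the partition. We take the partition fine enough that $\|\Pi^*\Pi\hat v-\hat v\|\le\tau$ for each of the finitely many inputs $v$.

Let $f_x$ be the convolution of $\Pi\phi_x\Pi^*$ with a smooth probability density supported in the ball of radius $\tau$. It is non-decreasing and 1-Lipschitz, it lies within $\tau$ of $\Pi\phi_x\Pi^*$, and
$$\|f_x(0)\|\le\sqrt2/2+\tau<1.$$
A leaf with prescribed output $W$ receives the value $\Pi\hat W$. Each level adds at most $2\tau$ to the error, so the actual value $u$ of the top node satisfies
$$\|u-\sigma a\,\Pi\zeta_1\|\le2K\tau=a/5.\tag{9}$$

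The Jacobians of the maps $f_x$ share a finite Lipschitz constant $L$. For an integer $k\ge\max\{1,L^2\}$, let $Jv=(v,\dots,v)/\sqrt k$ with $k$ copies. Replace each $f_x$ by $Jf_xJ^\top$, and replace $\Pi$ by $J\Pi$ in the leaf values. Since $J$ has non-negative entries and $J^\top J=I$, monotonicity, the norm bounds and (9) are preserved. Every output coordinate now has a 1-Lipschitz gradient and is therefore 1-weakly convex. We keep writing $\Pi$ for $J\Pi$.

### B.4 The objective

Append the two coordinates $(p_+,p_-)=(w,-w)/\sqrt2$ to every leaf, and let each $f_x$ pass them on unchanged. Above the top node, add single-child nodes until the depth is $K$. These carry identity maps, except for the root, where
$$f_o(u,p_+,p_-)=\frac1{\sqrt2}\max\big\{\langle\pi_+,u\rangle+p_+,\ \langle\pi_-,u\rangle+p_-\big\},\qquad\pi_\pm=\Pi\big(\sqrt2\,\mathbf 1\{\pm\zeta_1>0\}\big).$$
The vectors $\pi_\pm$ are non-negative and orthonormal. Hence $f_o$ is convex, non-decreasing and 1-Lipschitz.

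Inequality (2) holds at the root by convexity. At all other nodes, $e$ is supported on the two appended coordinates, where $f_x$ acts as the identity. Inequality (3) holds because the leaves are affine.

The objective is
$$F(w)=\text{const}+\tfrac12|w-w^*|,\qquad w^*=\Big\langle\frac{\pi_--\pi_+}{\sqrt2},\,u\Big\rangle.$$
Since $\langle\pi_\pm,\Pi\zeta_1\rangle=\pm1/\sqrt\pi$, inequality (9) gives $|w^*+\sigma a\sqrt{2/\pi}|\le a/5$. Thus
$$a/2\le-\sigma w^*\le a.$$
In particular $F(0)-\inf F\le1$, and all the stated assumptions hold.

By (7) and Section B.1, an algorithm within the query budget returns a point $w$ that is independent of $\sigma$. With probability at least $1/2$ we have $\sigma w\ge0$, and then
$$|\nabla F_{1/\bar\rho}(w)|=\min\{1/2,\ \bar\rho|w-w^*|\}\ge a/2=2\epsilon.$$
By averaging, some instance in the finite family has failure probability at least $1/2$. Finally, $w^*$ is the inner product of $U_o(0)$ with a fixed unit vector, so the same argument proves the estimation bound. ∎

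## C Proofs of Lemmas

### C.1 Proof of Lemma 4.4

Norms and inner products of sequences are taken in $\mathcal H$. We have $PZ^*=Z^*$ and $PX^*=0$. In both settings $\nu(\eta-\gamma)=\gamma$, so
$$\mathcal L\mathcal C(G^*)=Z^*-\nu(\eta-\gamma)X^*=G^*.$$

Compare the sweeps for $G$ and $G'$. Put $\xi=X(G)-X(G')$ and $e=G-G'+\gamma\xi$. By (4), $e_t+\xi_t=Y_t-Y_t'$. This vanishes for $t=K$ and has norm at most $\|\xi_{t+1}\|$ for $t<K$. Summing with the weights gives $\|e+\xi\|^2\le(1-\gamma^2)\|\xi\|^2$, that is,
$$-2\langle e,\xi\rangle\ge\|e\|^2+\gamma^2\|\xi\|^2.\tag{10}$$

**General setting.** Here $G-G'=e-\gamma\xi$ and $\mathcal C(G)-\mathcal C(G')=e+\gamma\xi$. By (10),
$$\|e-\gamma\xi\|^2-\|e+\gamma\xi\|^2\ge2\gamma\big(\|e\|^2+\gamma^2\|\xi\|^2\big)\ge\gamma\|e-\gamma\xi\|^2.$$
So $\mathcal C$ is Lipschitz with constant $\sqrt{1-\gamma}\le1-\mu$. Inequality (10) also gives $\gamma\|\xi\|\le\|e-\gamma\xi\|$, and $\gamma\ge1/K$. This proves all the claims.

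**Scalar setting.** Here $e=G-G'$ and all weights equal one. Since $f_{x_t}$ is scalar, non-decreasing and 1-Lipschitz, $Y_t-Y_t'=J_t\xi_{t+1}$ for a random $J_t\in[0,1]$. Therefore
$$\xi_t=-\sum_{s\ge t}J_t\cdots J_{s-1}\,e_s.\tag{11}$$
This gives $\|\xi\|\le K\|e\|$, so $\mathcal C$ is Lipschitz with constant $1+\eta K\le K$.

Now take $G'=G^*$ and $G$ in the range of $P$, so that $e$ is a martingale difference sequence. We claim that $\|P\xi\|\le\Lambda\|e\|$. The factors $J_t$ may depend on the whole path, so we use maximal inequalities.

Let $b$ be any sequence in the range of $P$. Pad all sequences with zeros to length $2^q$, where $q=\lceil\log_2K\rceil$. Each pair $t<s$ lies in opposite halves $I^-,I^+$ of exactly one dyadic interval $I$. Writing $k=\max I^-$,
$$\sum_{t<s}b_tJ_t\cdots J_{s-1}e_s=\sum_I\Big(\sum_{t\in I^-}b_tJ_t\cdots J_k\Big)\Big(\sum_{s\in I^+}J_{k+1}\cdots J_{s-1}e_s\Big).$$

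In each bracket the weights are monotone in the index and lie in $[0,1]$. By summation by parts, the first bracket is bounded in absolute value by twice the largest absolute initial partial sum of $b$ on $I^-$. The second is bounded by the largest absolute initial partial sum of $e$ on $I^+$. By Doob's inequality, their $L^2$ norms are at most $4\|b\mathbf 1_{I^-}\|$ and $2\|e\mathbf 1_{I^+}\|$.

By Cauchy–Schwarz, each of the $q$ dyadic scales contributes at most $8\|b\|\|e\|$ in expectation. Adding the diagonal terms of (11) gives $|\langle b,\xi\rangle|\le\Lambda\|b\|\|e\|$, which proves the claim.

Finally, $\langle e,P\xi\rangle=\langle e,\xi\rangle\le-\|e\|^2/2$ by (10). Hence
$$\|\mathcal L\mathcal C(G)-G^*\|^2=\|e+\eta P\xi\|^2\le(1-\eta+\eta^2\Lambda^2)\|e\|^2=(1-\eta/2)\|e\|^2\le(1-\mu)^2\|e\|^2.\qquad∎$$

### C.2 Proof of Lemma 5.2

We may assume that the $v_i$ are distinct. We construct $\phi$ with the prescribed values and
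$$\|(\phi(u)-\phi(u'))_+\|\le\|(u-u')_+\|\qquad\text{for all }u,u'\in\mathsf L.\tag{12}$$
This makes $\phi$ non-decreasing. Adding the squares of (12) for both orders of $u,u'$ shows that $\phi$ is 1-Lipschitz.

**Step 1: a Gaussian comparison.** Fix $q\ge n$ and weights $\lambda_{ab}\ge0$ for $a,b\le q$. For $x\in\mathbb R^n$, define
$$\Psi(x)=\min\Big\{\sum_{a,b}\lambda_{ab}(y_a-y_b)_+^2:\ y\in\mathbb R^q,\ y_i=x_i\text{ for }i\le n\Big\}.$$
Clipping $y$ to $[\min_ix_i,\max_ix_i]$ does not increase the sum. So the minimum is attained in this box, and the least-norm minimizer there is a measurable function of $x$.

The function $\Psi$ is convex, grows at most quadratically, and is unchanged when a constant is added to all coordinates. It is also submodular:
$$\Psi(x\vee x')+\Psi(x\wedge x')\le\Psi(x)+\Psi(x').$$
Indeed, each $(y_a-y_b)_+^2$ is submodular, and if $y,y'$ are minimizers for $x,x'$, then $y\vee y'$ and $y\wedge y'$ are feasible for $x\vee x'$ and $x\wedge x'$.

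Let $\xi$ and $\xi'$ be independent Gaussian vectors with the laws of $(\hat v_i)_i$ and $(\hat v_i')_i$, and with covariances $\Sigma$ and $\Sigma'$. We claim that
$$\mathbb E\Psi(\xi')\le\mathbb E\Psi(\xi).\tag{13}$$
By mollification and dominated convergence, we may assume that $\Psi$ is smooth with derivatives of polynomial growth. Its Hessian then has zero row sums and non-positive off-diagonal entries. For $\xi^t=\sqrt t\,\xi+\sqrt{1-t}\,\xi'$, Gaussian integration by parts gives
$$
\begin{aligned}
\frac{d}{dt}\mathbb E\Psi(\xi^t)&=\frac12\sum_{i,j}(\Sigma_{ij}-\Sigma'_{ij})\,\mathbb E\,\partial_{ij}\Psi(\xi^t)\\
&=-\frac14\sum_{i\ne j}\big(\|v_i-v_j\|^2-\|v_i'-v_j'\|^2\big)\,\mathbb E\,\partial_{ij}\Psi(\xi^t)\ge0.
\end{aligned}
$$
This proves (13).

**Step 2: finite sets.** Take distinct $u_1,\dots,u_q\in\mathsf L$ with $u_i=\hat v_i$ for $i\le n$. For $y\in\mathsf L^q$ with $y_i=\hat v_i'$ for $i\le n$, define the convex functions
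$$\Delta_{ab}(y)=\|(y_a-y_b)_+\|^2-\|(u_a-u_b)_+\|^2.$$
Given weights $\lambda\ge0$, choose $y$ pointwise as the minimizer defining $\Psi(\hat v_1',\dots,\hat v_n')$. The clipping bound ensures $y\in\mathsf L^q$. The tuple $u$ is pointwise feasible for $\Psi(\hat v_1,\dots,\hat v_n)$, so (13) gives
$$\sum_{a,b}\lambda_{ab}\Delta_{ab}(y)\le\mathbb E\Psi(\xi')-\mathbb E\Psi(\xi)\le0.$$

We use the following alternative [24]. For finitely many real convex functions on a convex set and a number $\tau$, either all of them are below $\tau$ at some common point, or some convex combination of them is at least $\tau$ everywhere. We have just excluded the second case for every $\tau>0$. So for each $\tau>0$ there is $y$ with $\Delta_{ab}(y)<\tau$ for all $a,b$. When $\tau\le1$, this $y$ satisfies $\|y_a-\hat v_1'\|\le\|u_a-\hat v_1\|+2$ for every $a$.

**Step 3: compactness.** Consider all maps $\phi$ that take the prescribed values and satisfy $\|\phi(u)-\hat v_1'\|\le\|u-\hat v_1\|+2$ for every $u$. By Tychonoff's theorem, they form a compact set in the product of the weak topologies. For $u,u'\in\mathsf L$ and $\tau\in(0,1]$, the constraint
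$$\|(\phi(u)-\phi(u'))_+\|^2\le\|(u-u')_+\|^2+\tau$$
defines a closed subset, because continuous convex functions are weakly lower semicontinuous. By Step 2, any finitely many of these constraints have a common solution. Hence all of them do, and that solution satisfies (12). ∎
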